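# Belief Propagation with Decimation for Min-cost Network Flow: Exact Solution in Expected Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is a general message-passing heuristic, and min-cost network flow is one of the few problems on graphs with cycles for which it is provably correct. Gamarnik, Shah and Wei showed that BP finds the optimal flow in pseudo-polynomial time if the data are integral and the optimum is unique. They also obtained a randomized approximation scheme by alternating runs of BP with decimation, which fixes the flow on one arc at a time.

We show that runs of BP on rounded and randomly perturbed reduced costs, alternated with a new decimation rule, solve every feasible capacitated instance exactly in expected strongly polynomial time. The data may be arbitrary real numbers, and the optimum need not be unique. For $n$ vertices and $m$ arcs, the scheme uses $O(n^3m\log^3m)$ BP iterations and $O(n^4m^3\log^3 m)$ operations in expectation. The decimation rule is guided by a uniformly random spanning tree and needs at most $2n\log_2(4m/n)$ rounds in expectation. Since this bound is logarithmic in $m$, the scheme also handles convex piecewise-linear costs with $M$ pieces, given by an oracle, in an expected number of operations polynomial in $n$, $m$ and $\log M$.

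## 1 Introduction

In a message-passing algorithm, the variables and constraints of a problem repeatedly exchange summaries of what they know. The min-sum form of belief propagation (BP) is the standard example. On a tree it is dynamic programming. On a graph with cycles it may oscillate or return a wrong answer, so one would like to know which problems it solves and how fast.

Gamarnik, Shah and Wei [10, 11] studied this question for the capacitated min-cost network flow problem ($\mathcal{MCF}$). Their main theorem states that if the optimal flow is unique, BP finds it within $(\lfloor L/2\delta\rfloor+1)n$ iterations. Here $L$ is the largest cost of a simple path, and $\delta$ the smallest cost of a cycle, in the residual network of the optimum. This bound can be exponential in the input length.

To obtain polynomial time and to allow ties, they round and perturb the costs, run BP, fix the flow on the most expensive arc, and repeat. This *decimation* scheme returns a $(1+\varepsilon)$-approximation after $m$ rounds. They ask whether a more aggressive decimation can be faster [10, Section 8].

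### 1.1 Contributions

We give a scheme of the same kind that is exact and strongly polynomial in expectation (Theorem 2.2). The table compares the guarantees on feasible instances. In it, $C$ is the largest absolute cost.

| Method | Output | Assumptions | Operations |
|---|---|---|---|
| BP [11, Theorem 4.2] | optimal | integral data, unique optimum | $O(C^3n^4m\log n)$ |
| BP with decimation [10, Theorem 7.2] | $(1+\varepsilon)$-optimal | integral data, nonnegative costs | $O(\varepsilon^{-3}n^8m^8\log n)$ expected |
| Theorem 2.2 | optimal | real data, ties allowed | $O(n^4m^3\log^3m)$ expected |

The introduction of [11] quotes the second bound with $m^7$ in place of $m^8$. Our exact bound is smaller than either version, even for constant $\varepsilon$.

Every flow in our scheme is computed by BP. The other steps sample spanning trees, round and perturb costs, check the output of BP, update vertex potentials and fix arcs. Randomness affects only the running time. The contributions are as follows.

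First, we show that for integral costs the BP update consists of shifting, clipping and adding tables of numbers. If conservation is enforced by an exact penalty, the tables do not grow with the number of iterations. This gives a convergence bound in terms of the optimal potentials. It also lowers the first bound in the table to $O(C^2n^3m)$. The penalty matters only for the operation count: all our iteration bounds also hold for the update rule of [10, 11].

Second, we give a decimation rule that answers the question above. Each round starts from the potentials of a uniformly random spanning tree, improves them by BP, and fixes arcs whose optimal flow is then certain. Every spanning tree that survives is strictly better than the sampled one. So with probability at least $1/2$, a round splits a component or halves the number of spanning trees. The expected number of rounds is at most $2n\log_2(4m/n)$.

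Third, we extend the scheme to convex piecewise-linear costs with exponentially many pieces, accessed through an oracle (Theorem 6.1). This includes integer flows with arbitrary separable convex costs.

### 1.2 Prior work on BP

Bayati, Shah and Sharma [4] proved that BP solves the assignment problem in pseudo-polynomial time when the optimum is unique, and related BP to the auction algorithm. Holldack [14] showed that their iteration bound is tight up to a constant factor. There are extensions to $b$-matchings [3], to a class of linear programs [19], and to a class of generalized flows [20]. They assume a unique optimum, and their bounds depend on the numerical data. Brunsch, Cornelissen, Manthey and Röglin [6] proved polynomial tail bounds for BP on $\mathcal{MCF}$ with randomly perturbed costs. In that setting BP solves the perturbed instance.

Ahn, Park, Chertkov and Shin [1] use a sequence of BP runs to find minimum weight perfect matchings. Tarlow, Givoni, Zemel and Frey [23] choose schedules and damping under which max-product imitates an augmenting-path algorithm for minimum cuts. We know of no earlier BP-based method that solves $\mathcal{MCF}$ exactly in strongly polynomial time.

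Our convergence proof adapts the residual-walk argument of [11], and we use the isolation lemma of [10], which builds on [17]. Our tables come from the Legendre transform of the messages. Similar clipping recursions are known for total variation problems on trees [15].

### 1.3 Prior work on min-cost network flow

Cost scaling goes back to Röck [21] and to Bland and Jensen [5]. We use the $\varepsilon$-optimality form of Goldberg and Tarjan [12]. That it reduces integral costs to a logarithmic number of instances with small costs is well known; see, for example, [7, Appendix C.1]. Section 4 adapts this reduction to BP.

Tardos [22] obtained the first strongly polynomial algorithm by fixing arcs of large reduced cost. Lemma 5.2 is her principle, in the form given in [12]. That argument guarantees one newly fixed arc per round. Galil and Tardos [9] gave a different algorithm in which the number of shortest path computations depends only on $n$. Our halving argument is in the spirit of randomized selection and of Clarkson's sampling algorithms [8]. We have not seen uniform spanning trees used in this way before.

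Our scheme is much slower than specialized algorithms, such as Orlin's strongly polynomial algorithm [18] or the almost-linear and near-linear algorithms for polynomially bounded integral data [7, 24]. Polynomial algorithms for convex integer flows are also classical [13]. The improvement here concerns what can be achieved with BP.

### 1.4 Organization

Section 2 defines BP, states the main results and describes the encoding of messages. Section 3 proves convergence. Section 4 uses BP to improve a vector of potentials. Section 5 presents the decimation scheme and proves the main theorem. Section 6 treats convex costs, and Section 7 lists open questions.

## 2 BP Algorithm for Min-Cost Network Flow

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m\ge2$ arcs. Parallel arcs are allowed. The input has no loops and no isolated vertices, so $2\le n\le 2m$. The problem is

$$
\min\ \sum_{e\in E}c_ex_e\quad\text{subject to}\quad \sum_{e\text{ out of }v}x_e-\sum_{e\text{ into }v}x_e=f_v\ \ (v\in V),\qquad 0\le x_e\le u_e\ \ (e\in E).\tag{$\mathcal{MCF}$}
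$$

The numbers $c_e$, $f_v$ and $u_e\geq 0$ are real, and the instance is assumed feasible throughout. Infinite capacities can be allowed whenever an optimum exists. It suffices to replace them by $\sum_v|f_v|+\sum_{u_e<\infty}u_e$, which bounds every coordinate of a basic solution. An *operation* is an arithmetic operation, a comparison, or the drawing of a uniform random integer from a given range.

Each arc $e=(v,w)$ gives two *darts*: $e$ from $v$ to $w$, and its reverse $\bar e$ from $w$ to $v$. A dart $a$ goes from $a^-$ to $a^+$. We put

$$x_{\bar a}=-x_a,\qquad c_{\bar a}=-c_a,\qquad J_e=[0,u_e],\qquad J_{\bar e}=[-u_e,0].$$

Let $I(a)=\{b: b^+=a^-,\ b\ne\bar a\}$. Conservation at $a^-$ reads

$$x_a=f_{a^-}+\sum_{b\in I(a)}x_b.\tag{1}$$

A dart $a$ is *residual* for $x$ if $x_a<\max J_a$. Walks are sequences of darts, and $|W|$ is the number of darts of $W$. A walk is *non-backtracking* if no dart is followed by its reverse. A *cycle* is a closed walk that repeats no vertex and no arc.

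For potentials $\pi\in\mathbb R^V$, the *reduced cost* of $a$ is $c^\pi_a=c_a+\pi_{a^-}-\pi_{a^+}$. A walk $W$ from $s$ to $v$ satisfies

$$c(W)=c^\pi(W)+\pi_v-\pi_s.\tag{2}$$

A pair $(x,\pi)$ is *$\varepsilon$-optimal* if $x$ is feasible and $c_a^\pi\ge-\varepsilon$ for every residual dart $a$. We use two standard facts [2].

- **(F1)** A feasible $x$ is optimal if and only if it has no residual cycle of negative cost, and if and only if $(x,\pi)$ is $0$-optimal for some $\pi$. In that case one may take for $\pi_v$ the least cost of a residual walk ending at $v$, the empty walk included. We call these the *canonical potentials* of $x$. The Bellman–Ford algorithm tests optimality and computes them in $O(nm)$ operations.
- **(F2)** If $x,y$ are feasible and $y_a>x_a$, then $a$ lies on a cycle all of whose darts $b$ satisfy $y_b>x_b$.

In BP, the vertex $a^-$ sends to the arc of $a$ a function $H_a^t$ of the flow along $a$. The parameter $K$ below is a positive integer or $\infty$, with $\infty\cdot0=0$.

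> **Algorithm 1** BP$(c,K,N)$
>
> 1. Set $H_a^0\equiv0$ for every dart $a$.
> 2. For $t=1,\dots,N$ and every dart $a$, set
> $$H_a^t(z)=\min_{y_b\in J_b,\ b\in I(a)}\Big\{\sum_{b\in I(a)}\big(c_by_b+H_b^{t-1}(y_b)\big)+K\Big|z-f_{a^-}-\sum_{b\in I(a)}y_b\Big|\Big\}.$$
> 3. For every arc $e$, form the belief $B_e(z)=c_ez+H_e^N(z)+H_{\bar e}^N(-z)$ on $J_e$.
> 4. Return $\hat x$, where $\hat x_e$ is the smallest minimizer of $B_e$.

For $K=\infty$ this is the algorithm of [10, 11], written with vertex-to-arc messages. For finite $K$ it is min-sum BP on the same factor graph, with a price of $K$ per unit of violated conservation.

**Theorem 2.1.** *Suppose that $c$ is integral and that $\mathcal{MCF}$ has a unique optimal flow $x^*$. Let $(x^*,\sigma)$ be $0$-optimal, where $\sigma$ is integral and $|\sigma_v|\le R$ for all $v$, with $R$ an integer. If $R+1\le K\le\infty$ and $N\ge n(R+1)$, then BP$(c,K,N)$ returns $x^*$. For finite $K$ the run takes $O(NKm)$ operations.*

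The canonical potentials allow $R=(n-1)C$, which gives $O(C^2n^3m)$ operations for $C\ge1$.

A single run cannot avoid the dependence on $C$. Send one unit across two parallel arcs of capacity $1$ and costs $C$ and $C+1$. For $K=\infty$ and even $N$, the belief of the cheaper arc is linear with slope $C-N$. Its estimate is therefore wrong for every even $N<C$. Our main result removes this dependence by using several runs.

**Theorem 2.2.** *For every feasible instance of $\mathcal{MCF}$ with real data, Algorithm 3 of Section 5 terminates with probability one and returns an optimal flow. In expectation it uses*

1. *at most $2n\log_2(4m/n)$ decimation rounds;*
2. *$O(n\log^3m)$ runs of BP, each on a subgraph of $G$ and each of at most $12n^2m$ iterations;*
3. *$O(n^4m^3\log^3m)$ operations in total.*

*On rational input, all numbers that occur have length polynomial in the input length.*

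### 2.1 Encoding the message functions

Let $c$ be integral. For $s\in[-\infty,\infty]$, let $[s]_b$ be $s$ clipped to the interval $J_b$. For $q\in\mathbb R\setminus\mathbb Z$, put $S_a^0(q)=+\infty$ if $q>0$ and $S_a^0(q)=-\infty$ if $q<0$. For $t\ge1$, put

$$
S_a^t(q)=\begin{cases}+\infty,&q>K,\\ f_{a^-}+\sum_{b\in I(a)}\big[S_b^{t-1}(q-c_b)\big]_b,&|q|<K,\\-\infty,&q<-K.\end{cases}\tag{3}
$$

One may read $S_a^t(q)$ as the amount that $a^-$ offers along $a$ at price $q$.

**Lemma 2.3.** *If $S_a^t(q)$ is finite, it is the unique minimizer of $H_a^t(z)-qz$. If it is $+\infty$ (respectively $-\infty$), this function is finite and strictly decreasing (respectively increasing) on $\mathbb R$.*

*Proof.* Partial minimization preserves polyhedral convexity, so every $H_a^t$ is polyhedral convex. By (1) and induction, $H_a^t(x_a)$ is finite for every feasible $x$.

The lemma is clear for $t=0$. Let $t\ge1$. If $|q|>K$, it holds because $H_a^t$ is finite and $K$-Lipschitz. If $|q|<K$, substitute $s=z-f_{a^-}-\sum_b y_b$. Minimizing $H_a^t(z)-qz$ then amounts to minimizing

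$$-qf_{a^-}+\big(K|s|-qs\big)+\sum_{b\in I(a)}\big(H_b^{t-1}(y_b)-(q-c_b)y_b\big)$$

over the independent variables $s\in\mathbb R$ and $y_b\in J_b$. The only optimal $s$ is $0$. The term indexed by $b$ is convex and is finite somewhere on $J_b$. By induction, its only minimizer on $J_b$ is $[S_b^{t-1}(q-c_b)]_b$. This gives (3). ∎

**Corollary 2.4.** *For integral $c$ and finite $K$, BP$(c,K,N)$ takes $O(NKm)$ operations. Capacities and supplies are only added, subtracted and compared.*

*Proof.* By induction, $S_a^t(q)$ depends only on $\lfloor q\rfloor$. We store its $2K$ values at the half-integers of $(-K,K)$. For each vertex and each such $q$, we add the clipped terms of all incoming darts once. We then subtract one term for each outgoing dart. An iteration thus takes $O(Km)$ operations.

Let $t\ge 1$ and let $k$ be an integer with $|k|<K$. Letting $q$ tend to $k$ from either side shows that both $S_a^t(k-\frac12)$ and $S_a^t(k+\frac12)$ minimize $H_a^t(z)-kz$. So $H_a^t$ has slope $k$ between these points. The same limit, together with the Lipschitz bound, shows that the two unbounded pieces have slopes $-K$ and $K$.

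The table therefore lists the breakpoints of $H_a^t$ in order. Merging two tables gives the smallest minimizer of a belief in $O(K)$ operations. This minimizer is an endpoint of $J_e$ or, up to sign, a table entry. ∎

## 3 Convergence of BP

In this section the hypotheses of Theorem 2.1 hold, and "residual" refers to $x^*$. We first show that long residual walks are expensive. We then show that a wrong table entry produces a cheap one.

**Lemma 3.1.** *Every non-backtracking residual walk $W$ satisfies $c^\sigma(W)\ge\lfloor|W|/n\rfloor$.*

*Proof.* Any $n$ consecutive darts of $W$ visit some vertex twice. A shortest closed subwalk among them is a cycle, since $W$ does not backtrack. Pushing a little flow around this cycle gives a feasible flow other than $x^*$. Its cost is therefore positive, and by integrality at least $1$. By (2) its reduced cost is the same. All other darts of $W$ have nonnegative reduced cost. Now sum over $\lfloor|W|/n\rfloor$ disjoint blocks of $n$ darts. ∎

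**Lemma 3.2.** *If $S_a^t(q)>x_a^*$, there is a non-backtracking residual walk $W$, possibly empty, which ends at $a^-$, does not end with $\bar a$, and satisfies*

$$\big(|W|=t\text{ and }c(W)<q\big)\qquad\text{or}\qquad c(W)<q-K.$$

*If $S_a^t(q)<x_a^*$, the same holds with the reverse of $W$ residual instead of $W$, and with the inequalities $c(W)>q$ and $c(W)>q+K$.*

*Proof.* Suppose $S_a^t(q)>x_a^*$. If $t=0$, then $q>0$ and the empty walk works. It also works if $q>K$.

Otherwise $t\ge1$ and $|q|<K$. Comparing (3) with (1) gives a dart $b\in I(a)$ with $[S_b^{t-1}(q-c_b)]_b>x_b^*$. Hence $b$ is residual and $S_b^{t-1}(q-c_b)>x_b^*$. Take the walk given by induction for $b$, $t-1$ and $q-c_b$, and append $b$. The old walk does not end with $\bar b$, so the new one is non-backtracking. It ends with $b\ne\bar a$ and satisfies the required inequality.

For the second statement, the empty walk works if $t=0$ or $q<-K$. Otherwise some $b\in I(a)$ has $[S_b^{t-1}(q-c_b)]_b<x_b^*$. Then $\bar b$ is residual and $S_b^{t-1}(q-c_b)<x_b^*$, and we append $b$ as before. ∎

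*Proof of Theorem 2.1.* Fix a dart $a$ and let $v=a^-$. Suppose $S_a^N(q)>x_a^*$, and let $W$ be the walk of Lemma 3.2. By (2) and Lemma 3.1,

$$c(W)\ge\lfloor|W|/n\rfloor+\sigma_v-R.$$

Since $\lfloor N/n\rfloor\ge R+1$ and $K\ge R+1$, both alternatives of Lemma 3.2 give $q>\sigma_v+1$.

If $S_a^N(q)<x_a^*$, we apply Lemma 3.1 to the reverse of $W$. This gives $c(W)\le-\lfloor|W|/n\rfloor+\sigma_v+R$, and hence $q<\sigma_v-1$.

It follows that $S_a^N(\sigma_v\pm\frac12)=x_a^*$. By Lemma 2.3, $x_a^*$ is the unique minimizer of both functions $H_a^N(z)-(\sigma_v\pm\frac12)z$. It is then the unique minimizer of their average $H_a^N(z)-\sigma_vz$.

For an arc $e=(v,w)$, write

$$B_e(z)=c_e^\sigma z+\big(H_e^N(z)-\sigma_vz\big)+\big(H_{\bar e}^N(-z)-\sigma_w\cdot(-z)\big).$$

The first term is minimized over $J_e$ at $x_e^*$, because $(x^*,\sigma)$ is $0$-optimal. The other two terms are minimized only there. Thus $\hat x_e=x_e^*$. The operation count is Corollary 2.4. ∎

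## 4 Improving the Potentials with BP

Define the *level* of $\pi\in\mathbb R^V$ by

$$\lambda(\pi)=\min\{\varepsilon\ge0:\ (x,\pi)\text{ is }\varepsilon\text{-optimal for some }x\}.$$

For feasible $x$, the pair $(x,\pi)$ is $\varepsilon$-optimal exactly when

$$x_e=0\ \text{ whenever }c_e^\pi>\varepsilon,\qquad x_e=u_e\ \text{ whenever }c_e^\pi<-\varepsilon.\tag{4}$$

So the minimum exists, and it is either $0$ or one of the numbers $|c_e^\pi|$. We show that an upper bound on the level can be halved with at most two runs of BP in expectation.

### 4.1 Isolation and the size of potentials

Theorem 2.1 needs a unique optimum and small potentials. The first is supplied by [10, Theorem 7.1]. We include the proof because our costs may be negative.

**Lemma 4.1.** *If the costs $d_e$ are independent, and each is uniform on a set of $4m$ numbers, then the optimal flow for $d$ is unique with probability at least $1/2$.*

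*Proof.* For $\beta\in\{0,u_e\}$, call $(e,\beta)$ *ambiguous* if $x_e=\beta$ in some optimal flows but not in all. Fix every cost except $d_e$. If $x$ is optimal for $d_e=\alpha$ and $x'$ is optimal for $d_e=\alpha'>\alpha$, adding the two optimality inequalities gives $x_e\ge x'_e$. Hence $(e,\beta)$ is ambiguous for at most one value of $d_e$. The probability that some pair is ambiguous is at most $2m/4m$.

Suppose $x\ne x'$ are both optimal. Follow the ray from $x$ through $x'$ to its last feasible point $x''$, which is also optimal. Some arc $e$ has $x''_e\in\{0,u_e\}$ and $x''_e\ne x_e$. So some pair is ambiguous. ∎

The second requirement follows from a proximity estimate of the kind used in cost scaling [12].

**Lemma 4.2.** *Let $\gamma\geq0$, and suppose $(y,0)$ is $\gamma$-optimal for the costs $d$. If $x$ is optimal for $d$, its canonical potentials satisfy $-(n-1)\gamma\le\sigma_v\le0$ for all $v$.*

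*Proof.* The empty walk gives $\sigma\le0$. Let $W$ be a cheapest $x$-residual walk ending at a given vertex, and let $s$ be its start. By (2), $0\le d^\sigma(W)=\sigma_s\le0$. So $\sigma_s=0$, and every dart of $W$ has reduced cost $0$.

Suppose $\min_v\sigma_v<-(n-1)\gamma$. Then two consecutive values of $\sigma$ differ by more than $\gamma$. Thus $V$ splits into nonempty sets $A,B$ with $\sigma_v-\sigma_w>\gamma$ for all $v\in A$ and $w\in B$. Every dart $a$ from $A$ to $B$ has $d_a^\sigma>d_a+\gamma$.

Each such dart satisfies $x_a\le y_a$. Otherwise $a$ is residual for $y$, which gives $d_a^\sigma>0$, while $\bar a$ is residual for $x$, which gives $d_a^\sigma\le0$.

A cheapest walk to a vertex of $B$ starts in $A$. It therefore contains an $x$-residual dart $a$ from $A$ to $B$ with $d_a^\sigma=0$. This dart has $d_a<-\gamma$, so it is not residual for $y$, and $x_a<y_a$.

Hence $x$ sends strictly less net flow from $A$ to $B$ than $y$ does. But both amounts equal $\sum_{v\in A}f_v$, a contradiction. ∎

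### 4.2 The modified cost vector

We round and perturb as in [10, Section 7.2]. The difference is that we round the reduced costs and clip the large ones.

> **Algorithm 2** REFINE$(\pi,\varepsilon)$, for $\varepsilon>0$ with $\varepsilon\ge\lambda(\pi)$
>
> 1. Let $g_e$ be $\lfloor2c_e^\pi/\varepsilon\rfloor$ clipped to $[-3n,3n]$.
> 2. Draw independent uniform $\xi_e\in\{1,\dots,4m\}$, and set $d_e=4mg_e+\xi_e$.
> 3. Let $x$ be the output of BP$(d,\,12nm,\,12n^2m)$.
> 4. If $x$ is infeasible or not optimal for $d$, go to step 2.
> 5. Let $\sigma$ be the canonical potentials of $x$ for $d$. Return $x$ and $\pi'=\pi+\frac{\varepsilon}{8m}\sigma$.

Step 1 needs no floor operation, since $g_e$ can be found with $O(\log n)$ comparisons.

**Lemma 4.3.** *REFINE returns an $(\varepsilon/2)$-optimal pair $(x,\pi')$. In expectation it makes at most two runs of BP and $O(n^3m^3)$ operations.*

*Proof.* Let $(y,\pi)$ be $\varepsilon$-optimal for $c$. If $y_e<u_e$, then $c_e^\pi\ge-\varepsilon$, so $g_e\ge-2$ and $d_e\ge-8m$. If $y_e>0$, then $c_e^\pi\le\varepsilon$, so $g_e\le2$ and $d_e\le12m$. Thus $(y,0)$ is $12m$-optimal for every $d$ drawn in step 2. By Lemma 4.2, the canonical potentials of any flow optimal for $d$ are integers in $[-R,0]$, where $R=12m(n-1)$.

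We have $12nm\ge R+1$. By Theorem 2.1, step 4 accepts whenever the optimum for $d$ is unique. By Lemma 4.1, this has probability at least $1/2$ in each trial. A trial takes $O(n^2m\cdot nm\cdot m)$ operations by Corollary 2.4.

It remains to check the output. Put $\eta=\varepsilon/8m$. Let $a$ be residual for $x$, so that $d_a^\sigma\ge0$, and let $e$ be its arc.

If $g_e$ was not clipped, then $c_e^\pi/\eta$ and $d_e$ both lie in $[4mg_e,4mg_e+4m]$. Therefore

$$c_a^{\pi'}=\eta d_a^\sigma+(c_a^\pi-\eta d_a)\ge-4m\eta=-\varepsilon/2.$$

If $g_e$ was clipped, then $c_a^\pi/\eta$ and $d_a$ have the same sign, and both have absolute value at least $12nm-4m>R$. Adding $\sigma_{a^-}-\sigma_{a^+}\in[-R,R]$ changes neither sign. So $d_a^\sigma\ge0$ implies $c_a^{\pi'}>0$. ∎

Apart from the operation count, this proof also applies with $K=\infty$ in step 3.

**Corollary 4.4.** *If the costs are integers of absolute value at most $C$, where $C\ge1$, then $\lfloor\log_2(nC)\rfloor+1$ calls of REFINE find an optimal flow.*

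*Proof.* Start with $\pi=0$ and $\varepsilon=C$. After each call, replace $(\pi,\varepsilon)$ by $(\pi',\varepsilon/2)$. The final pair is $\varepsilon$-optimal with $\varepsilon<1/n$. Every residual cycle then has integral cost greater than $-1$, and (F1) applies. ∎

## 5 A Strongly Polynomial Decimation Scheme

To *fix* an arc is to record its flow, delete it, and adjust the supplies at its ends. Vertices are never deleted. Levels and calls of REFINE refer to the current network, and $m$ in Algorithm 2 is its current number of arcs. Nothing in Sections 2.1–4 requires the absence of isolated vertices or that $m\geq 2$.

### 5.1 Choosing the potentials and the scale

By a *spanning forest* we mean a set of arcs consisting of one spanning tree of each connected component, with directions ignored. A spanning forest $T$ determines potentials $\pi^T$: they vanish at the first vertex of each component and give every arc of $T$ reduced cost $0$.

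A uniformly random spanning forest can be drawn in $O(mn^3)$ operations on numbers of polynomial length [16]. One takes the arcs in turn and computes, by the matrix-tree theorem, the conditional probability that the next arc belongs to the forest.

The level of $\pi^T$ tells us at which scale to round. BP computes it exactly.

**Lemma 5.1.** *For any $\pi$, one can compute $\lambda(\pi)$, and a flow $x$ such that $(x,\pi)$ is $\lambda(\pi)$-optimal, with $O(\log m\log n)$ calls of REFINE.*

*Proof.* For $\theta\ge0$, let $h_e$ be the sign of $c_e^\pi$ if $|c_e^\pi|>\theta$, and $0$ otherwise. Every feasible $x$ satisfies

$$\sum_eh_ex_e\ge-\sum_{e:\,h_e=-1}u_e.$$

By (4), equality holds exactly when $(x,\pi)$ is $\theta$-optimal. So Corollary 4.4, applied to the costs $h$, decides whether $\lambda(\pi)\le\theta$ with $O(\log n)$ calls. When the answer is yes, it also supplies the flow. Now use binary search over $0$ and the numbers $|c_e^\pi|$. ∎

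### 5.2 The scheme

> **Algorithm 3** DECIMATE
>
> While the current network has an arc, perform the following round.
>
> 1. Draw a uniformly random spanning forest $T$.
> 2. Compute $\lambda=\lambda(\pi^T)$ and a flow $x$ by Lemma 5.1. If $\lambda=0$, fix every remaining arc $e$ at $x_e$ and leave the loop.
> 3. Set $(\pi,\varepsilon)=(\pi^T,\lambda)$. Repeat $\lceil2\log_2n\rceil$ times: let $(x,\pi)$ be the output of REFINE$(\pi,\varepsilon)$, and halve $\varepsilon$.
> 4. Fix at $x_e$ every arc $e$ with $|c_e^\pi|>(n-1)\varepsilon$.
>
> Return the recorded flow.

If $\lambda=0$, the flow in step 2 is optimal for the current network by (F1). Otherwise Lemma 4.3 shows that after step 3,

$$(x,\pi)\text{ is }\varepsilon\text{-optimal}\qquad\text{and}\qquad0<\varepsilon\le\lambda(\pi^T)/n^2.\tag{5}$$

**Lemma 5.2** (cf. [22, 12]). *If step 4 fixes $e$, then $x_e^*=x_e$ for every optimal flow $x^*$ of the current network.*

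*Proof.* Let $a$ be the dart of $e$ with $c_a^\pi>(n-1)\varepsilon\ge\varepsilon$. Then $\bar a$ is not residual for $x$, so $x_a=\min J_a$.

Suppose $x_a^*>x_a$, and take the cycle through $a$ given by (F2). Its other darts, at most $n-1$ of them, are residual for $x$ and so have reduced cost at least $-\varepsilon$. The cycle therefore has positive cost. Its reverse is a residual cycle of negative cost for $x^*$, contradicting (F1). ∎

Thus the network stays feasible, and the returned flow is optimal. The next lemma is the source of rapid progress.

**Lemma 5.3.** *Consider a round that reaches step 4. Let $T'$ be a spanning forest of the network at the start of the round, and suppose that no arc of $T'$ is fixed in the round. Then $\lambda(\pi^{T'})<\lambda(\pi^T)$, both levels being taken in that network.*

*Proof.* Let $x,\pi,\varepsilon$ be as in (5), and put $\rho=\pi^{T'}-\pi$. For an arc $e=(v,w)$ of $T'$ we have $0=c_e^\pi+\rho_v-\rho_w$. Since $e$ is not fixed, $|\rho_v-\rho_w|\le(n-1)\varepsilon$.

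The ends of any dart $a$ are joined by a path in $T'$ with at most $n-1$ arcs. Hence $|\rho_{a^-}-\rho_{a^+}|\le(n-1)^2\varepsilon$. If $a$ is residual for $x$, then

$$c_a^{\pi^{T'}}=c_a^\pi+\rho_{a^-}-\rho_{a^+}\ge-\big(1+(n-1)^2\big)\varepsilon.$$

Therefore $\lambda(\pi^{T'})\le(1+(n-1)^2)\varepsilon<n^2\varepsilon\le\lambda(\pi^T)$. ∎

Taking $T'=T$ shows that every round fixes an arc, so there are never more than $m$ rounds. The random choice of $T$ gives a bound that is only logarithmic in $m$.

**Lemma 5.4.** *The expected number of rounds is at most $2n\log_2(4m/n)$.*

*Proof.* Let $\tau$ be the number of spanning forests of the current network, and let $r$ be the number of arcs in each. Put

$$\Phi=r+\log_2\tau\ge0.$$

Deleting a bridge lowers $r$ by one and preserves $\tau$. Deleting any other arc preserves $r$ and lowers $\tau$. So neither quantity ever increases.

At the start of a round, list the spanning forests $T'$ in nondecreasing order of $\lambda(\pi^{T'})$. Call the round *good* if $T$ is among the first $\lceil\tau/2\rceil$. Given the past, this has probability at least $1/2$.

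A good round lowers $\Phi$ by at least $1$. This is clear if $r$ decreases, which includes the case $\lambda=0$. If $r$ is unchanged, every spanning forest of the new network is a spanning forest of the old one that contains no fixed arc. By Lemma 5.3 it precedes $T$ in the list. So fewer than $\tau/2$ spanning forests remain.

The number of good rounds is thus at most the initial value $\Phi_0$. The expected number of all rounds is at most $2\Phi_0$.

Finally, choose a root in each component of $G$. A spanning forest is determined by the arc leading from each other vertex to its parent. Hence $\tau\le\prod_v\deg(v)\le(2m/n)^n$ initially, and $\Phi_0\le n+n\log_2(2m/n)=n\log_2(4m/n)$. ∎

### 5.3 Running time

*Proof of Theorem 2.2.* Correctness follows from Lemma 5.2, and part 1 is Lemma 5.4.

A round makes $O(\log m\log n)=O(\log^2m)$ calls of REFINE. Given the past, each call takes at most two runs of BP and $O(n^3m^3)$ operations in expectation. This dominates the cost of sampling $T$, sorting and fixing arcs. Multiplying by the expected number of rounds gives parts 2 and 3.

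Now let the input be rational, with common denominator $Q$. By Corollary 2.4, every supply, finite table entry and flow value is a multiple of $1/Q$. Its absolute value is at most $\sum_v|f_v|+\sum_eu_e$, computed from the original data.

The entries of $\pi^T$ and the number $\lambda$ are signed sums of at most $n$ input costs. Every potential in step 3 has the form $\pi_v^T+\lambda s$, where $s$ is a rational of length $O(\log m)$. The potentials used inside the tests of Lemma 5.1 have length $O(\log m)$. Potentials are discarded after each round, so their lengths do not accumulate. ∎

## 6 Convex-Cost Network Flow

Let the cost of arc $e$ now be a convex piecewise-linear function on $[0,u_e]$. It has breakpoints $0=z_{e,0}<\dots<z_{e,k_e}=u_e$ and real slopes $c_{e,1}\le\dots\le c_{e,k_e}$. The numbers $k_e\ge 1$ are given, and an oracle returns $z_{e,j}$ and $c_{e,j}$ on the query $(e,j)$. The total number of pieces $M=\sum_ek_e$ may be exponentially large.

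The convergence theorem of [10, 11] extends to piecewise-linear convex costs when the optimum is unique, with a bound that depends on the slopes. The following bounds do not depend on them.

**Theorem 6.1.** *Every feasible instance with such costs can be solved exactly with an expected $O(n\log n\log^2M)$ runs of BP. Each run has $O(n^3m)$ iterations, on a network with $n$ vertices and at most $(6n+1)m$ arcs. The expected number of operations and oracle queries is polynomial in $n$, $m$ and $\log M$. If the supplies and breakpoints are integers, so is the returned flow.*

*Proof.* Replace $e$ by a *bundle* of $k_e$ parallel arcs, called pieces. Piece $j$ has cost $c_{e,j}$ and capacity $z_{e,j}-z_{e,j-1}$. By convexity, summing an optimal flow of this linear instance over each bundle gives an optimal flow of the convex instance.

We run Algorithm 3 on the linear instance without writing it down. Reduced costs are sorted within each bundle. So the unfixed pieces of a bundle always form an interval of indices, and step 4 updates this interval by binary search. By (4), it fixes the pieces below the new interval at capacity and those above it at zero. The total capacity of an interval of pieces is a difference of two breakpoints. It remains to implement steps 1–3.

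*Step 1.* Sample a spanning forest of bundles, with probability proportional to the product of their numbers of unfixed pieces. The weighted matrix-tree theorem does this in polynomial time. Then choose a uniform unfixed piece from each selected bundle. The result is a uniform spanning forest of the linear instance.

*Step 2.* In the test of Lemma 5.1, merge the pieces of each bundle that have equal $h$. This leaves at most $3m$ arcs.

First test $\theta=0$. If the answer is no, maintain numbers $\alpha<\lambda\le\beta$, starting with $\alpha=0$ and with $\beta$ the largest absolute reduced cost. The *candidates* are the pieces whose absolute reduced cost lies strictly between $\alpha$ and $\beta$. They form at most two index intervals per bundle, so they can be counted and sampled using binary search.

Test the absolute reduced cost of a uniform candidate, and update $\alpha$ or $\beta$. With probability at least $1/2$, this removes at least a quarter of the candidates. After an expected $O(\log M)$ tests none remains, and then $\lambda=\beta$.

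*Step 3.* After step 1 of REFINE, merge the pieces of each bundle that have equal $g$. These classes are index intervals, found by binary search. There are $m'\le(6n+1)m$ of them in total. Run steps 2–5 of REFINE on the merged network, with $m'$ in place of $m$ and one perturbation per merged arc.

The proof of Lemma 4.3 carries over as follows. Sum the flow $y$ over each class. A merged dart is residual for the summed flow only if the dart of some piece in its class is residual for $y$. So the summed flow is $12m'$-optimal for $d$ with zero potentials, and BP succeeds with probability at least $1/2$.

Spread the resulting flow over each class in index order. The dart of a piece is then residual only if its merged dart is. The final estimates of Lemma 4.3 therefore hold for every piece, and the pair is $(\varepsilon/2)$-optimal for the linear instance.

Thus (5) holds, and Lemmas 5.2–5.4 apply with $M$ in place of $m$. The expected number of rounds is at most $2n\log_2(4M/n)$. Each round takes an expected $O(\log M\log n)$ runs of BP and polynomially many further operations and queries. Integrality follows from Corollary 2.4. ∎

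In particular, consider integer flows with integral supplies, integral capacities at most $U$, and arbitrary convex arc costs given by an evaluation oracle. Interpolating the costs between consecutive integers gives $M\le mU$. So every feasible instance is solved exactly in an expected number of operations polynomial in $n$, $m$ and $\log U$. Here the logarithm in Lemma 5.4 is essential. A rule that guarantees one fixed piece per round would only give the bound of $mU$ rounds.

## 7 Discussion

A single run of BP may need a number of iterations proportional to the costs. We have shown that $O(n\log^3m)$ runs in expectation, each of polynomial length, solve any feasible instance of $\mathcal{MCF}$ exactly. Neither uniqueness nor integrality is needed. As in [10], the steps between runs require global coordination.

Two questions remain. The first is whether the scheme can be made deterministic. An arbitrary choice of spanning forests already gives at most $m$ rounds, so the only obstacle to a deterministic strongly polynomial bound is the isolation step. The second is whether the $O(n^2m)$ iterations per run can be reduced, for instance by using the messages before they have converged.
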